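# A short proof of the Qin–Cho–Wang theorem on zero points of $m$-accretive operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Qin, Cho and Wang proved that an anchored resolvent iteration with summable errors converges strongly to a zero of an $m$-accretive operator. In their theorem the space is reflexive with a uniformly Gâteaux differentiable norm, the operator has a zero, and the closure of its domain is convex with normal structure. We give a short, self-contained proof that bypasses asymptotic regularity. If the iterates did not converge, a suitable subsequence could be shifted backwards indefinitely, and each shift would increase its asymptotic squared distance from one point by a fixed amount. The proof also shows that two of their restrictions on the parameters, $|r_{n+1}-r_n|\to0$ and $\liminf\beta_n>0$, are unnecessary.

**MSC:** 47H06; 47H09; 47J25

**Keywords:** accretive operator; Halpern iteration; resolvent; strong convergence; zero point

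## 1 Introduction and preliminaries

Let $E$ be a real Banach space with dual $E^*$. Throughout, its norm is assumed to be *uniformly Gâteaux differentiable*: for every $y\in E$, the quotient $(\|x+sy\|-\|x\|)/s$ converges as $s\to0$, uniformly over unit vectors $x$. For each $x\in E$ there is then exactly one $j(x)\in E^*$ with
$$\langle x,j(x)\rangle=\|x\|^2=\|j(x)\|^2.$$
We write $B(x,\rho)$ for the closed ball with center $x$ and radius $\rho$. A closed convex set has *normal structure* if each of its bounded closed convex subsets $K$ of positive diameter lies in a ball $B(x,\rho)$ with $x\in K$ and $\rho<\operatorname{diam}K$.

A mapping is *nonexpansive* if it is $1$-Lipschitz. A mapping $T$ that satisfies
$$\langle Tx-Ty,j(x-y)\rangle\le k\|x-y\|^2$$
on its domain is a *pseudocontraction* if $k=1$, and a *strong pseudocontraction* if $k<1$.

An operator $A\subset E\times E$, with domain $D(A)$ and range $R(A)$, is *accretive* if
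$$\langle a-b,j(x-y)\rangle\ge0\qquad\text{whenever } a\in Ax,\ b\in Ay.$$
This inequality shows that for $r>0$ the *resolvent* $J_r=(I+rA)^{-1}:R(I+rA)\to D(A)$ is single-valued and nonexpansive. By definition $(x-J_rx)/r\in AJ_rx$, and the fixed points of $J_r$ are the zeros of $A$. We call $A$ *$m$-accretive* if, in addition, every $J_r$ is defined on all of $E$.

Reich [1] showed that, for an $m$-accretive operator with a zero in a uniformly smooth space, the path $J_\lambda u$ converges strongly to a zero as $\lambda\to\infty$; see [2, 3] for extensions. This result underlies the convergence theory of explicit schemes of Halpern's type [4]. Qin and Su [5] studied the scheme
$$y_n=\beta_nx_n+(1-\beta_n)J_{r_n}x_n,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)y_n. \tag{QS}$$
Qin, Cho and Wang [6] added two error terms:
$$y_n=\beta_nx_n+\gamma_nJ_{r_n}(x_n+e_{n+1})+\delta_nv_n,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)y_n. \tag{QCW}$$
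Their main result [6, Theorem 2.5] gives strong convergence of (QCW) when $E$ is reflexive, $A$ is $m$-accretive with a zero, and $\overline{D(A)}$ is convex with normal structure and contains $u$ and $x_0$. It assumes conditions (a)–(e) of Theorem 2.3 below, and also
$$\liminf_{n\to\infty}\beta_n>0,\qquad \lim_{n\to\infty}|r_{n+1}-r_n|=0. \tag{1.1}$$

The proof in [6] has the same plan as Suzuki's proof [7] for a single nonexpansive mapping. After bounding the iterates, it combines the resolvent identity with Suzuki's lemma [8] to obtain $x_{n+1}-x_n\to0$. It then proves $x_n-J_rx_n\to0$ for a fixed $r$. From this it derives $\limsup\langle u-q,j(x_n-q)\rangle\le0$, where $q$ is the limit of the path (cf. [9]), and it finishes with a scalar recursion.

Aoyama and Toyoda [10, 11] treated (QS) with $\beta_n=0$, assuming of $\{r_n\}$ only that $\inf r_n>0$. They require $E$ to be uniformly convex, which makes the resolvents a strongly nonexpansive sequence. Their result therefore does not cover the spaces of [6].

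This leaves two questions.

1. Can the theorem of [6] be proved without estimating $x_{n+1}-x_n$ or $x_n-J_rx_n$?
2. Can (1.1) be removed without assuming uniform convexity?

One argument answers both affirmatively. It compares $J_{r_n}x_n$ directly with the limit $q$ and with a single point $J_\lambda u$ of the path. Apart from basic functional analysis, we need only the following two classical lemmas, which we prove.

**Lemma 1.1** *(i) For all $x,y\in E$,*
$$2\langle y,j(x)\rangle\le\|x+y\|^2-\|x\|^2\le2\langle y,j(x+y)\rangle.$$
*(ii) For each $y\in E$, the function $x\mapsto\langle y,j(x)\rangle$ is uniformly continuous on bounded sets.*

*Proof* The first inequality in (i) is a rearrangement of $2\langle x+y,j(x)\rangle\le\|x+y\|^2+\|x\|^2$. Replacing $(x,y)$ by $(x+y,-y)$ gives the second.

On a bounded set, the Lipschitz functions $x\mapsto(\|x+sy\|^2-\|x\|^2)/(2s)$ converge uniformly to $\langle y,j(x)\rangle$ as $s\to0$. Away from the origin this follows from the assumption on the norm and homogeneity, and near the origin both expressions are small. This proves (ii). □

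**Lemma 1.2** (Kirk [12]) *A nonexpansive self-mapping $S$ of a nonempty weakly compact convex set with normal structure has a fixed point.*

*Proof* Zorn's lemma gives a minimal nonempty closed convex $S$-invariant subset $K$. The closed convex hull of $S(K)$ is also invariant, so it equals $K$. Suppose that $\operatorname{diam}K>0$. For some $\rho<\operatorname{diam}K$, the closed convex set $K_0=\{x\in K:K\subset B(x,\rho)\}$ is nonempty. If $x\in K_0$, then $S(K)\subset B(Sx,\rho)$, and hence $K\subset B(Sx,\rho)$. Thus $K_0$ is invariant, so $K_0=K$ and $\operatorname{diam}K\le\rho$, a contradiction. Hence $K$ is a single point. □

## 2 Main results

We begin with the convergence of the path. This part is known: the argument is Morales's version [3] of Reich's proof, as presented in [13, 14], with a strong pseudocontraction $f$ as in [6]. We give it in full so that the main theorem depends on no quoted convergence result. The main theorem needs only constant $f$.

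**Theorem 2.1** *Let $E$ be reflexive with a uniformly Gâteaux differentiable norm, and let $C\subset E$ be closed and convex with normal structure. Let $A$ be accretive with $A^{-1}(0)\ne\emptyset$ and $D(A)\subset C\subset R(I+A)$. Let $f:C\to C$ be a continuous strong pseudocontraction that is bounded on bounded sets. Suppose that $z_\lambda\in D(A)$ satisfies*
$$f(z_\lambda)-z_\lambda\in\lambda Az_\lambda,\qquad\forall\lambda>0.$$
*Then $z_\lambda$ converges strongly, as $\lambda\to\infty$, to the unique $q\in A^{-1}(0)$ such that*
$$\langle f(q)-q,j(q-p)\rangle\ge0,\qquad\forall p\in A^{-1}(0). \tag{2.1}$$

*Proof* Let $k<1$ be the constant of $f$. If two zeros $q,q'$ satisfy (2.1), adding their inequalities gives $\|q-q'\|^2\le k\|q-q'\|^2$, so $q=q'$. It therefore suffices to show that, whenever $\lambda_n\to\infty$, a subsequence of $z_n:=z_{\lambda_n}$ converges to a zero satisfying (2.1).

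For every zero $p$, accretivity gives
$$\langle f(z_n)-z_n,j(z_n-p)\rangle\ge0, \tag{2.2}$$
and consequently
$$(1-k)\|z_n-p\|^2\le\langle f(p)-p,j(z_n-p)\rangle. \tag{2.3}$$
Thus $\{z_n\}$ is bounded, and $a_n:=(f(z_n)-z_n)/\lambda_n\in Az_n$ tends to $0$.

The function $g(x)=\limsup_n\|z_n-x\|^2$ is continuous, convex and coercive. By reflexivity, its minimizers over $C$ form a nonempty weakly compact convex set. This set is $J_1$-invariant, because $z_n=J_1(z_n+a_n)$ implies $\|z_n-J_1x\|\le\|z_n+a_n-x\|$ for $x\in C$. By Lemma 1.2, some minimizer $q$ is a zero of $A$.

Put $h=f(q)-q$. For $0<s<1$ we have $q+sh\in C$, so Lemma 1.1(i) gives
$$2s\liminf_n\langle h,j(z_n-q-sh)\rangle\le\liminf_n\big(\|z_n-q\|^2-\|z_n-q-sh\|^2\big)\le g(q)-g(q+sh)\le0.$$
Divide by $2s$ and let $s\to0$. By Lemma 1.1(ii), $\liminf_n\langle h,j(z_n-q)\rangle\le0$. Now (2.3) with $p=q$ shows that a subsequence of $\{z_n\}$ converges to $q$. Passing to the limit in (2.2) along it gives (2.1). □

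**Remark 2.2** Theorem 2.1 also yields [6, Theorem 2.1], on the path $x_t=tf(x_t)+(1-t)Tx_t$ of a continuous pseudocontraction $T:C\to C$ with a fixed point. That path is defined through Deimling's theorem [15]: a continuous strong pseudocontraction of a nonempty closed convex subset of a Banach space into itself has a unique fixed point. Applied to $x\mapsto(y+Tx)/2$ for $y\in C$, the same theorem gives $C\subset R(I+A)$ for $A=I-T$. Now take $\lambda=(1-t)/t$. Deimling's theorem is not used below.

We turn to the main theorem.

**Theorem 2.3** *Let $E$ be a real reflexive Banach space with a uniformly Gâteaux differentiable norm, and let $A$ be $m$-accretive with $A^{-1}(0)\ne\emptyset$. Let $C\supset D(A)$ be a closed convex set with normal structure. Fix $u\in C$ and $x_0\in E$. Define $\{x_n\}$ by (QCW), where $\alpha_n,\beta_n,\gamma_n,\delta_n\in[0,1]$, $r_n>0$, $e_n\in E$, and $\{v_n\}$ is bounded in $E$. Suppose that*

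- (a) $\beta_n+\gamma_n+\delta_n=1$ *for all* $n$;
- (b) $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$;
- (c) $\limsup\beta_n<1$;
- (d) $\sum\|e_n\|<\infty$ *and* $\sum\delta_n<\infty$;
- (e) $\liminf r_n>0$.

*Then $\{x_n\}$ converges strongly to $q=\lim_{\lambda\to\infty}J_\lambda u$, the unique zero of $A$ such that*
$$\langle u-q,j(p-q)\rangle\le0,\qquad\forall p\in A^{-1}(0). \tag{2.4}$$

*Proof* Theorem 2.1 with $f\equiv u$ provides $q$ and its characterization. By (a), the scheme keeps its form when we subtract $q$ from $u,x_n,y_n,v_n$ and replace $A$ by $A(\cdot+q)$. So we may assume that $q=0$.

Put $w_n=J_{r_n}x_n$. Since $0\in A0$, accretivity gives
$$\|w_n\|^2\le\langle x_n,j(w_n)\rangle, \tag{2.5}$$
and in particular $\|w_n\|\le\|x_n\|$. The numbers $\eta_n=\|e_{n+1}\|+\delta_n\|v_n\|$ are summable, and
$$\|y_n-\beta_nx_n-\gamma_nw_n\|\le\eta_n,\qquad\text{hence}\qquad\|y_n\|\le\|x_n\|+\eta_n. \tag{2.6}$$

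*Step 1: a formula for $\limsup\|x_n\|$.* Choose $\varphi_n$ in the unit ball of $E^*$ with $\varphi_n(x_n)=\|x_n\|$, and define the real number
$$d=\limsup_n\,\min\{\varphi_n(x_n),\varphi_n(u)\}.$$
We claim that $\limsup_n\|x_n\|=d$. The inequality $\ge$ is clear. For the converse, apply $\varphi_{n+1}$ to the definition of $x_{n+1}$ to get
$$\|x_{n+1}\|\le\alpha_n\varphi_{n+1}(u)+(1-\alpha_n)\|x_n\|+\eta_n.$$
Let $c>d$ and $b_n=\max\{\|x_n\|-c,0\}$. For large $n$, either $b_{n+1}=0$ or $\varphi_{n+1}(u)\le c$. In both cases $b_{n+1}\le(1-\alpha_n)b_n+\eta_n$. By (b), for every large $m$,
$$\limsup_nb_n\le b_m\prod_{i\ge m}(1-\alpha_i)+\sum_{i\ge m}\eta_i=\sum_{i\ge m}\eta_i.$$
Thus $b_n\to0$, and the claim follows.

In particular $\{x_n\}$, $\{w_n\}$ and $\{y_n\}$ are bounded. Since $\alpha_n,\delta_n,\eta_n\to0$, (2.6) yields
$$x_{n+1}=(1-\gamma_n)x_n+\gamma_nw_n+o(1). \tag{2.7}$$

Suppose, for a contradiction, that $d>0$. By (a) and (c)–(e), there is $\varepsilon>0$ with $\gamma_n\ge\varepsilon$ and $r_n\ge\varepsilon$ for large $n$. Call an infinite set $N$ of indices *critical* if there are $\psi_n$ in the unit ball of $E^*$ such that
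$$\psi_n(x_n)\ge d-o(1)\quad\text{and}\quad\psi_n(u)\ge d-o(1)\qquad\text{as } n\to\infty \text{ in } N.$$
A critical set exists by the definition of $d$.

*Step 2: if $N$ is critical, so is $N'=\{n\ge0:n+1\in N\}$.* In this step $n\to\infty$ in $N'$. Applying $\psi_{n+1}$ to (2.7) gives
$$d\le(1-\gamma_n)d+\gamma_n\psi_{n+1}(w_n)+o(1).$$
Since $\gamma_n\ge\varepsilon$, we get $\psi_{n+1}(w_n)\ge d-o(1)$. Hence $\|w_n\|\to d$, and for each fixed $s>0$,
$$\|w_n+su\|\ge\psi_{n+1}(w_n+su)\ge(1+s)d-o(1).$$
By Lemma 1.1(i),
$$2s\langle u,j(w_n+su)\rangle\ge\|w_n+su\|^2-\|w_n\|^2\ge2sd^2-o(1).$$
Divide by $2s$, take the lower limit in $n$, and let $s\to0$. Lemma 1.1(ii) gives
$$\liminf_{n\in N'}\langle u,j(w_n)\rangle\ge d^2. \tag{2.8}$$
By (2.5) and (2.8), the functionals $j(w_n)/\|w_n\|$, defined for large $n\in N'$, show that $N'$ is critical.

*Step 3: the shift cannot be repeated forever.* We know that $J_\lambda u\to0$ and that $\{w_n\}$ is bounded. By Lemma 1.1(ii), we can fix $\lambda$ so large that $z=J_\lambda u$ satisfies
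$$\langle u-z,j(w_n-z)\rangle\ge\langle u,j(w_n)\rangle-d^2/4,\qquad\forall n\ge0. \tag{2.9}$$
Let $N$ be any critical set. For large $n\in N'$,
$$\|x_n-z\|^2-\|w_n-z\|^2\ge2\langle x_n-w_n,j(w_n-z)\rangle\ge\frac{2r_n}{\lambda}\langle u-z,j(w_n-z)\rangle\ge\frac{\varepsilon d^2}{\lambda}.$$
The first inequality is Lemma 1.1(i). The second is accretivity, applied to $(x_n-w_n)/r_n\in Aw_n$ and $(u-z)/\lambda\in Az$. The third follows from (2.8) and (2.9).

By (2.7) and the convexity of $\|\cdot\|^2$, it follows that
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\frac{\varepsilon^2d^2}{\lambda}+o(1)\qquad\text{as } n\to\infty\text{ in }N'.$$
Writing $L(N)=\limsup_{n\in N}\|x_n-z\|^2$, we have shown that
$$L(N')\ge L(N)+\frac{\varepsilon^2d^2}{\lambda}$$
for every critical set $N$. By Step 2 this applies in turn to $N,N',N'',\dots$, so $L$ takes arbitrarily large values. But $L\le\sup_n\|x_n-z\|^2<\infty$. This contradiction shows that $d=0$, that is, $x_n\to q$. □

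**Remark 2.4** To recover [6, Theorem 2.5], take $C=\overline{D(A)}$ and $v_n=Q_Cf_n$. Here $\{f_n\}$ is the bounded sequence of that theorem and $Q_C$ is its sunny nonexpansive retraction onto $C$, so $\{v_n\}$ is bounded. The point called $Q(u)$ there is our $q$. The variational inequality printed in that statement omits $j$ and is to be read with $f\equiv u$; it is (2.4), as in [6, Remark 2.4].

A uniformly smooth space is reflexive, has a uniformly Gâteaux differentiable norm, and has normal structure. Taking $C=E$ and omitting the errors therefore gives the following.

**Corollary 2.5** *Let $A$ be an $m$-accretive operator with a zero in a real uniformly smooth Banach space $E$, and let $u,x_0\in E$. Let $\alpha_n,\beta_n\in[0,1]$ and $r_n>0$ satisfy (b), (c) and (e). Then the sequence defined by (QS) converges strongly to the zero of $A$ characterized by (2.4).*

**Remark 2.6** Step 1 replaces both the boundedness induction and the closing recursion of [6]. Steps 2 and 3 replace the estimates (2.13)–(2.26) of [6], together with Suzuki's lemma and the resolvent identity on which they rest. Consecutive resolvents are never compared, so $r_{n+1}-r_n$ plays no role. Inequality (2.5) carries the information from $w_n$ back to $x_n$, so $\beta_n$ may vanish. In contrast with [10, 11], we never need $x_n-w_n$ to be small, even along a subsequence, and so uniform convexity is not required.

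**Remark 2.7** Several devices in the proof have earlier sources. Step 1 is a truncated form of the scalar recursion lemma of Liu [16] and Xu [17]. Working only along a well-chosen subsequence is the idea of Maingé's method [18]. Tracing a near equality backwards through convex combinations goes back to Ishikawa [19] and also underlies [8]. The passage from $\psi_{n+1}$ to $j(w_n)$ is a form of Šmulian's classical argument on almost norming functionals. What we have not found in earlier work is the backward invariance of critical sets, combined with the descent towards a single point $J_\lambda u$.

**Remark 2.8** Normal structure enters only through Lemma 1.2. The recent preprint [20] states that every nonexpansive self-mapping of a nonempty bounded closed convex subset of a real reflexive space has a fixed point. Granting that result, one may take $C=E$ in Theorem 2.3 and omit normal structure. None of our proofs depends on it.
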